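# On the Waste Caused by Silent Errors in Stencil Computations: Tight Bounds and a Threshold for Duplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpointing formulas for silent errors usually treat the platform as a single processor, and their waste tends to 1 as the platform grows. We study the best that *any* strategy can do for a black-box stencil computation on a $d$-dimensional mesh. In our model, subdomains stay on their processors, Poisson errors strike computations, and each error is identified after an independent random latency, or earlier by a verification. Message logging and control are free.

We determine the optimal waste, up to a factor depending only on $d$, for every mesh size, latency distribution, checkpoint cost and verification cost. The lower bound covers adaptive strategies, including those that selectively re-execute work and compare the results. When no verification is available, we also prove an exact dichotomy. Let the mesh size tend to infinity, and then the error rate to zero. The optimal waste tends to $0$ if the latency $L$ satisfies

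$$\int_0^\infty x^{d/(d+2)}\,\mathbb P(L>x)^{2/(d+2)}\,dx<\infty .$$

Otherwise it tends to $1/2$, and executing everything twice is asymptotically optimal.

## 1 Introduction

A platform with $P$ processors, each struck by errors at rate $\lambda$, has a mean time between errors of $\mu_e=1/(\lambda P)$. Periodic checkpoints of cost $C$ then waste a fraction about $\sqrt{2C/\mu_e}$ of the time [3, 4]. Silent errors add a second cost, because the application keeps computing on corrupted data until the error is noticed.

The starting point of this work is the paper by Aupy, Benoit, Hérault, Robert, Vivien and Zaidouni [1], who analyze this cost in two models. In the first, due to Lu, Zheng and Chien [2], an error is detected after a random latency of mean $\mu_d$, which adds about $\mu_d/\mu_e$ to the waste. In the second, errors are found by verifications of cost $V$. Both analyses optimize a periodic pattern in which the whole platform rolls back together. The authors note that such protocols do not scale, and they measure their results against the fixed waste of replication.

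This raises two questions. How much of the waste is caused by the errors themselves, and how much by the choice of protocol? And when is replication unavoidable? We answer both for stencil computations, under the assumptions of Section 2.1: a fixed placement of subdomains, Poisson errors, and free message logging and control.

The first contribution is a formula for the optimal waste over all strategies, with both detection mechanisms present, up to a factor depending only on the dimension $d$ (Theorem 1). Let $\rho=\lambda^{-1/(d+1)}$. While the side of the mesh is at most $\rho$, the formulas of [1] have the optimal order. On very large meshes, $\mu_e$ is replaced by $\rho$, which does not depend on $P$, and the mean latency is replaced by a norm that is sensitive to the tail.

The second contribution identifies when duplication is necessary on large meshes without verification (Theorem 2). As errors become rare, the optimal waste tends either to $0$ or to exactly $1/2$, according to an integral test on the latency. In the second case, no rule for duplicating only part of the work does asymptotically better.

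The upper bounds reduce to last-passage percolation, whose growth is now well understood [12–15]. The main difficulty is the lower bound. A strategy observes the execution and can checkpoint, verify or re-execute wherever a delay would hurt most, so the cost of an error is not an independent weight.

Section 2 gives the model and the results. Section 3 analyzes local rollback protocols, and Section 4 proves the lower bounds. Section 5 instantiates the formulas. We discuss related work in Section 6 and conclude in Section 7.

## 2 Revisiting the two models on a mesh

### 2.1 Framework

**Application.** The $P=n^d$ processors form the mesh $\{1,\dots,n\}^d$, with $d\ge1$. We write $|\cdot|$ for the sup norm, and processors at distance 1 are neighbors. Time is divided into slots $1,2,\dots$

Each processor has one working state. Iteration $k$ takes one slot. It reads the state of index $k-1$ and one message of index $k-1$ from each neighbor, overwrites the state, and produces a message. Messages are logged for free and can be read from the next slot on. They carry boundary data only and cannot replace a state. The initial states and messages are correct and stored.

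**Operations.** Besides computing or idling, a processor may:

- save its state, in $C\ge1$ consecutive slots;
- load any state that it has saved, in at most $C$ slots (downtime included);
- verify its state, in $V\ge1$ consecutive slots.

The value $V=\infty$ means that no verification is available. Storage is unlimited and reliable.

**Errors.** Errors form a Poisson process of rate $\lambda\in(0,1]$ per processor and slot. An error in a computing slot corrupts the resulting state and message, and everything that descends from them. Other errors have no effect.

Each error has an independent latency, distributed as $L\in\{1,2,\dots,\infty\}$. A corrupting error in slot $s$ raises an *alarm* at the end of slot $s+L-1$. As in the first model of [1], the alarm identifies the error. A verification identifies all errors from which the verified state descends.

**Strategies.** A central, possibly randomized controller chooses every action, including which logged messages to read. It sees all past alarms and verification results. It may also test any two values produced so far for equality, at no cost.

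The application is a black box. Formally, values are symbolic terms, the result of a corrupted slot is a fresh symbol, and two values are equal exactly when their terms are. Re-execution and comparison can therefore detect errors.

**Waste.** Let $\pi_v(s)$ be the largest index of a correct state that $v$ has produced by the end of slot $s$, whether or not it is yet known to be correct. A slot of $v$ is *productive* if $\pi_v$ increases in it. The *lag* $\Lambda(v,s)=s-\pi_v(s)$ counts the other slots. Since $\pi_v(s+1)\le\pi_u(s)+1$ whenever $|u-v|\le1$, we have

$$\Lambda(u,s)\le\Lambda(v,s')\ \text{ if }|u-v|\le s'-s,\qquad |\pi_u(s)-\pi_v(s)|\le|u-v|. \tag{1}$$

The waste of a strategy is $w=\limsup_N\mathbb E\Lambda(v,N)/N$, which does not depend on $v$. Its infimum over all strategies is $\mathrm{Waste}^*$.

### 2.2 Main results

The letters $c$ and $K$ denote positive constants that depend only on $d$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. Put

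$$\rho=\lambda^{-1/(d+1)},\qquad \mu=\max(\rho,\mu_e),\qquad p=\frac{2(d+1)}{d+2},\qquad p'=\frac{2(d+1)}{d}.$$

Thus $1/p+1/p'=1$, and $\mu=\mu_e$ exactly when $n\le\rho$. For a random variable $X\ge0$, define

$$\|X\|=\Big(\int_0^\infty p\,x^{p-1}\,\mathbb P(X>x)^{p/(d+1)}dx\Big)^{1/p},\qquad
\Psi(X)=\inf_{0\le h\le\infty}\Big(\frac{\|\min(X,h)\|}{\rho}+\frac{\mathbb E(X-h)^+}{\mu_e}\Big).$$

The first quantity is a Lorentz norm, and the integral test in the abstract says that $\|L\|<\infty$. For a constant $T$, we have $\Psi(T)=T/\mu$.

**Theorem 1.** *In the model of Section 2.1, for all $n,\lambda,C,V$ and every distribution of $L$,*

$$\mathrm{Waste}^*\asymp\min\Big\{1,\ \sqrt{\frac C\mu}+\inf_{S\in\{1,2,\dots,\infty\}}\Big(\frac VS+\Psi\big(\min(L,S)\big)\Big)\Big\},$$

*where $V/S=0$ when $S=\infty$.*

**Theorem 2.** *In the same model, suppose that $V=\infty$.*

1. *If $\|L\|<\infty$, then $\sup_n\mathrm{Waste}^*\le K\big(\sqrt{C/\rho}+\|L\|/\rho\big)$.*
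2. *If $\|L\|=\infty$, then for every $\lambda$,*
$$\frac12\le\liminf_{n\to\infty}\mathrm{Waste}^*\le\sup_n\mathrm{Waste}^*\le\frac12+K\sqrt{C/\rho}.$$

*For fixed $C$ and $L$, the limit $\lim_{\lambda\to0}\limsup_{n\to\infty}\mathrm{Waste}^*$ is therefore $0$ in the first case and $1/2$ in the second.*

### 2.3 Classes of errors

Give each error an independent uniform mark $U\in(0,1)$. A variable $X$ attached to it, such as its latency, can be written as $q(U)$, where $q(u)=\inf\{x\ge0:\mathbb P(X>x)\le u\}$.

*Class* $j\ge0$ consists of the errors with $2^{-(j+1)(d+1)}<U\le2^{-j(d+1)}$. The classes are independent Poisson processes. We write their rates as $\lambda_j=\rho_j^{-(d+1)}$, so that $\rho_j=2^j\rho_0$ and $\rho\le\rho_0\le2\rho$.

Let $q_j=q(2^{-j(d+1)})$. On class $j$ we have $q_j\le X\le q_{j+1}$. Moreover, $x<q_j$ exactly when $2^{-j}<\mathbb P(X>x)^{1/(d+1)}$. Summing a geometric series under the integral gives

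$$\frac{\|X\|}{\rho}\asymp\Big(\sum_{j\ge1}(q_j/\rho_j)^p\Big)^{1/p}. \tag{2}$$

## 3 Local rollback

### 3.1 With alarms and verifications

Fix an integer $T$, and let $S$ be a multiple of $T$ or $\infty$. The protocol proceeds in rounds with three phases.

1. For $T$ slots, each processor executes its next iteration if the required messages are in its neighbors' logs, and idles otherwise.
2. Once every $S/T$ rounds, all processors verify their states.
3. During $C$ slots, each processor saves its state, unless that state descends from an error identified before this phase. In that case, it loads its newest checkpoint that descends from no such error, and deletes its later checkpoints and messages.

In this section, *dates* count only the slots of phase 1. A *chain* to $(v,s)$ is a sequence of errors at $(u_1,s_1),\dots,(u_m,s_m)$ such that

$$1\le s_1<\dots<s_m\le s,\qquad |u_{i+1}-u_i|\le s_{i+1}-s_i,\qquad |v-u_m|\le s-s_m.$$

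When errors carry weights, $G(v,s)$ denotes the largest total weight of such a chain.

**Proposition 1.** *Give each error $e$, of latency $L_e$, the weight $W_e=\min(L_e,S)+2T$. By date $s$, processor $v$ has produced a correct state of index at least $s-G(v,s)$.*

*Proof.* Let $k_v(s)$ be the index of the working state of $v$ at date $s$, after any rollback. A corrupting error $e$ at $(u_e,s_e)$ strikes iteration $k_e=k_{u_e}(s_e-1)+1$. At date $s$, its descendants have index at least $k_e$ and lie within distance $s-s_e$ of $u_e$.

Every checkpoint and message kept by a processor comes from its working state or from an ancestor of that state. Hence phase 3 removes all descendants of the identified errors. For the same reason, an error that a verification phase does not identify has no descendants left. So if $e$ still has a descendant at date $s$, then $s-s_e\le\min(L_e,S)+T$.

We prove $s-k_v(s)\le G(v,s)$ by induction on $s$. If $v$ holds a descendant of $e$ at date $s$, before any rollback, the induction hypothesis gives

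$$s-(k_e-T)=(s-s_e)+T+\big(s_e-1-k_{u_e}(s_e-1)\big)\le W_e+G(u_e,s_e-1)\le G(v,s). \tag{3}$$

If $v$ does not roll back at date $s$, then $k_v(s)\ge1+\min_{|u-v|\le1}k_u(s-1)$, and the claim follows.

If $v$ rolls back, consider the checkpoint or working state that follows the one it loads. This state descends from some error $e$, and its index exceeds that of the loaded checkpoint by at most $T$. Thus $k_v(s)\ge k_e-T$, and (3) completes the induction.

If the working state of $v$ is correct, we are done. Otherwise, its first corrupted ancestor at $v$ (possibly itself) descends from some $e$. Then $v$ has produced a correct state of index at least $k_e-1\ge k_e-T$, and (3) applies again. ∎

All states are correct after a round with a verification, so $S/T+1$ checkpoints per processor suffice. When $S=T$, the protocol needs neither alarms nor a controller. Each processor saves or reloads according to the yes/no outcome of its own verification.

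### 3.2 The weight of a chain

The next estimate belongs to last-passage percolation, and we claim no novelty for it (see Section 6.2). We prove it in the form needed here.

**Proposition 2.** *If errors have independent weights distributed as $W\ge0$, then $\mathbb EG(v,N)\le KN\Psi(W)$.*

*Proof.* The function $G$ is subadditive in the weights. The parts $(W-h)^+$ of all errors up to date $N$ have expected total $N\,\mathbb E(W-h)^+/\mu_e$. It therefore suffices to show that $\mathbb EG(v,N)\le KN\|W\|/\rho$. Let $q_j$ be the quantiles of $W$, and put $a_j=q_{j+1}/\rho_j$ and $A=(\sum_{j\ge0}a_j^p)^{1/p}$. By (2), $A\asymp\|W\|/\rho$.

Extend the errors to $\mathbb Z^d\times\mathbb Z$, place $v$ at the origin, and move each error uniformly within its spatial unit cube. Class $j$ becomes a Poisson process of intensity $\lambda_j$ on $\mathbb R^d\times\mathbb Z$. Let $M$ be the smallest power of two exceeding $2N$. After shifting dates by $N$, every chain lies on a *path* $\gamma:\{0,\dots,M\}\to\mathbb R^d$ with steps of size at most 2 and $\gamma(0)=\gamma(M)=0$.

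*Flatness.* For a dyadic interval $I\subseteq(0,M]$, let $\omega_I$ be the largest deviation of $\gamma$ from its chord over $I$, and let $m_I$ be the deviation at the midpoint. Orthogonality of the Haar system gives $\sum_Im_I^2/|I|\le KM$. Also, $\omega_I$ is at most the sum, over dyadic lengths, of the largest $m_J$ with $J\subseteq I$ of that length. By Cauchy–Schwarz,

$$\omega_I^2\le K\sum_{J\subseteq I}(|I|/|J|)^{1/2}m_J^2 .$$

Put $r_I=(|I|\omega_I^d)^{1/(d+1)}$. Dividing by $|I|$ and summing, we get

$$\sum_I|I|\,(r_I/|I|)^{p'}=\sum_I\omega_I^2/|I|\le KM. \tag{4}$$

*Heavy intervals.* Call $I$ *$j$-heavy* if $r_I>\rho_j$, and let $H_j(\gamma)$ count these intervals. We claim that every nonnegative sequence $\alpha$ satisfies

$$\sum_j\alpha_j\rho_jH_j(\gamma)\le KM\Big(\sum_j\alpha_j^p\Big)^{1/p}. \tag{5}$$

Normalize $\sum\alpha_j^p=1$. For a $j$-heavy interval $I$, put $u=\rho_j/|I|$.

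- Suppose $u\le\alpha_j^{p-1}$. For fixed $j$, the intervals of one length contribute at most $\alpha_juM$. All lengths together contribute at most $2\alpha_j^pM$.
- Otherwise, $\alpha_j\rho_j<|I|u^{p'}$. For fixed $I$, the sum over $j$ with $\rho_j<r_I$ is at most $2|I|(r_I/|I|)^{p'}$.

Together with (4), this proves (5).

*Tubes.* Fix $j$, and put $b_I=(\rho_j^{d+1}/|I|)^{1/d}$. Then $I$ is $j$-heavy exactly when $\omega_I>b_I$. Starting from $(0,M]$, repeatedly bisect the $j$-heavy intervals. This yields a finite binary tree.

We build an approximation $\tilde\gamma$, equal to zero at $0$ and $M$. At the midpoint of an internal node $I$, its value is the average of its two endpoint values plus $b_Iz_I$. Here $z_I\in\mathbb Z^d$ is chosen to make the error at most $b_I/2$. The endpoint errors are also at most $b_I/2$, because $b_I$ decreases with $|I|$. If $h_I\ge1$ counts the $i\ge j$ for which $I$ is $i$-heavy, then

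$$|z_I|\le2\omega_I/b_I=2(r_I/\rho_j)^{(d+1)/d}\le2\cdot4^{h_I}.$$

Call the tree with its labels $(h_I,z_I)$ a *code*, of cost $D=1+\sum h_I$. There are at most $e^{KD}$ codes of cost $D$, and each has at most $D$ leaves. Over a leaf $J$, the path stays within $2b_J$ of the chord of $\tilde\gamma$. A code thus determines a tube containing the path. The number $Y$ of class-$j$ errors in this tube is Poisson with mean at most $4^dD$.

For a large enough constant $K_1$, the sum over codes of $\mathbb Ee^{Y-K_1D}$ is at most 1. Hence $Z_j=\sup(Y-K_1D)$ has $\mathbb EZ_j\le0$, by Jensen's inequality. Every path contains at most

$$Z_j+K_1+K_1\sum_{i\ge j}H_i(\gamma)$$

errors of class $j$.

*Summation.* Multiply this bound by $q_{j+1}$ and sum over the classes with $\rho_j\le M$. The first term has nonpositive expectation, and the second contributes at most $2K_1MA$. The third contributes at most $KMA$, by (5) with $\alpha_i=\sum_{j\le i}2^{j-i}a_j$, a sequence whose $\ell^p$ norm is at most $2A$.

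For the remaining classes, count all errors in $[-2M,2M]^d\times(0,M]$. Their expected weight is at most $KM\sum_{\rho_j>M}a_j(M/\rho_j)^d\le KMA$. ∎

Round an arbitrary $S$ up to a multiple of $T$, so that the weights are at most $\min(L,S)+3T$. Propositions 1 and 2 give

$$\mathrm{Waste}^*\le\frac CT+\frac VS+K\Big(\frac T\mu+\Psi(\min(L,S))\Big). \tag{6}$$

Intuitively, the delays of two errors add up only when one error lies in the dependency cone of the other. A cone of height about $\rho$ contains one error on average, so $\rho$ acts as the mean time between errors on a large mesh.

### 3.3 With duplication

**Proposition 3.** *Without alarms or verifications, a waste of at most $\frac12+K\sqrt{C/\mu}$ is achievable.*

*Proof.* After phase 1, every processor saves its state and loads its previous checkpoint. The $T$ slots are then replayed with the same schedule, using the replay's own messages in place of those of the first execution. Each processor compares its two results. If they differ, it returns to its previous checkpoint and deletes the data of this round. A round takes $2T+3C$ slots.

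Each round starts from correct data, and the two executions share no error symbol. The results therefore agree exactly when both are correct. The proof of Proposition 1 applies with $S=T$, once the errors of the two executions are superposed. By Proposition 2 and subadditivity,

$$w\le1-\frac{T}{2T+3C}\Big(1-\frac{KT}{\mu}\Big).$$

Take $T=\lceil\sqrt{C\mu}\,\rceil$. ∎

## 4 Lower bounds for arbitrary strategies

Fix a strategy of waste $w$. Its random seed is independent of the errors and stays unchanged when we add an error. We use the Mecke formula [17, Theorem 4.1]: for a Poisson process $\Pi$ of intensity $\nu$ and a measurable $f\ge0$,

$$\mathbb E\sum_{e\in\Pi}f(e,\Pi)=\int\mathbb Ef(e,\Pi\cup\{e\})\,\nu(de).$$

### 4.1 Exposed slots

An error at $(v,s)$ *stalls* $v$ for $x$ slots if the slots $s,\dots,s+x-1$ of $v$ are all unproductive. In a given execution, $(v,s)$ is *$x$-exposed* to a class if adding any error of that class at $(v,s)$ would stall $v$ for $x$ slots. The next proposition shows that a strategy pays in lag for every slot that it protects.

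**Proposition 4.** *Fix a class and an integer $x\ge1$. Take $\kappa=3+3x/C$. If all latencies in the class are at least $x$, one may instead take $\kappa=2+3x/V$. In every execution, for all $v$ and $2x\le s_1\le s_2$,*

$$\#\{s\in(s_1,s_2]:(v,s)\text{ is not }x\text{-exposed}\}\le\kappa\big(\Lambda(v,s_2+2x)-\Lambda(v,s_1-2x)\big). \tag{7}$$

*Proof.* Let $\Delta$ be the lag difference in (7). At most $\Delta$ slots of $(s_1,s_2]$ are unproductive. Consider a productive slot $(v,s)$, which produces index $k$.

*First value of $\kappa$.* Put $C'=\min(C,x)$, and suppose that $\Lambda(v,s)-\Lambda(v,s-2x)<C'$. Then the correct states $k-x,\dots,k$ were first produced during $(s-2x,s]$. None of them has been saved, as this would take $C$ unproductive slots. After an error in slot $s$, processor $v$ must therefore redo more than $x$ iterations, so the slot is exposed.

The differences $\Lambda(v,s)-\Lambda(v,s-2x)$ sum to at most $2x\Delta$ over $s\in(s_1,s_2]$. The supposition thus fails for at most $2x\Delta/C'$ slots. Finally, $1+2x/C'\le3+3x/C$.

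*Second value of $\kappa$.* Suppose that, during the slots $s+1,\dots,s+x-1$,

- (i) $v$ does not execute iteration $k$ on correct inputs again, and
- (ii) no processor within distance $x$ of $v$ runs a complete verification.

Add an error of latency at least $x$ at $(v,s)$. We show by induction that the controller takes the same actions through slot $s+x-1$.

By (i), every occurrence of the correct result of iteration $k$ at $v$ originates in slot $s$. As long as the actions agree, the new values are therefore obtained from the old ones by substituting a fresh symbol for this term. The substitution is injective, so equality tests have the same outcomes. By (ii), no descendant of the new error has been verified. Its alarm arrives too late to affect these slots, and all other alarms are unchanged. This completes the induction.

The inputs of iteration $k$ are unaffected by the substitution. By (i), processor $v$ is stalled for $x$ slots, so the slot is exposed.

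Distinct slots violating (i) give distinct unproductive slots of $v$, so there are at most $\Delta$ of them. If (ii) fails at a processor $u$, then (1) gives

$$\Lambda(v,s+2x)-\Lambda(v,s-x)\ge\Lambda(u,s+x)-\Lambda(u,s)\ge V.$$

The left side sums to at most $3x\Delta$ over $s$. Hence (ii) fails for at most $3x\Delta/V$ slots. ∎

When $V=\infty$, we get $\kappa=2$. This is the source of the constant $1/2$ in Theorem 2, and the next proof loses only an arbitrarily small factor on it.

### 4.2 Frequent errors

**Proposition 5.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $d$ and $\varepsilon$, with the following property. Take finitely many classes $j$ with $\rho_j\le8n$, and integers $x_j\ge1$ for which (7) holds with a common $\kappa\ge1$. Put $a_j=x_j/\rho_j$ and $A=(\sum a_j^p)^{1/p}$. If $a_j^{d+1}A\le c_\varepsilon$ for all $j$, then*

$$w\ge\min\{(1-\varepsilon)/\kappa,\ c_\varepsilon A\}.$$

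*Proof.* We bend a nearly stationary path, scale by scale, so that it passes through errors. Unless the lag is already large, many of these errors must strike exposed slots. Constants in this proof may depend on $\varepsilon$.

*Scales.* Choose a power of two $\eta\le1/32$ such that

$$1-7\eta-(1+7\eta)^{d+1}(1-\varepsilon)\ge\varepsilon/2,$$

and put $\delta=\eta^4/(4d)$. Let $\theta_j=(a_j/A)^{p-1}$, so that $\sum\theta_j^{p'}=1$, and let $b_j=\lfloor\delta\rho_j\theta_j^{1/d}\rfloor$. For $c_\varepsilon\le(\delta\eta)^{d+2}$, the hypothesis gives $b_j\ge x_j/\eta$. Let $\ell_j$ be the power of two with

$$\eta/2<\lambda_jb_j^d\ell_j\le\eta .$$

Then $\sigma_j=b_j/(\eta\ell_j)$ satisfies $\sigma_j\le2\lambda_jb_j^{d+1}/\eta^2\le\eta^2\theta_j^{p'/2}/(2d)$. In particular,

$$4b_j\le\eta\ell_j,\qquad\sigma_j\le\eta/2,\qquad d\sum_j\sigma_j^2\le\eta^4/4. \tag{8}$$

We have $\ell_j\asymp\rho_j/\theta_j$, and hence $x_j/\ell_j\asymp A\theta_j^{p'}$. Among classes sharing a length $\ell$, the numbers $\theta_j\asymp\rho_j/\ell$ grow geometrically. The last such class thus carries a constant fraction of their sum of $x_j/\ell_j$, and we keep only that class. We then keep only the best residue class of $\log_2\ell_j$ modulo $\log_2(1/\eta)$.

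Call the remaining classes *levels*. Their lengths differ by factors of at least $1/\eta$, and

$$\sum_{\text{levels}}x_j/\ell_j\ge cA. \tag{9}$$

*The path.* Let $N$ be a multiple of all the $\ell_j$, and let $o$ be a central processor. Start from the constant path $\gamma=o$ on $[0,N]$, and process the levels by decreasing length. At level $j$, divide $(0,N]$ into intervals $I$ of length $\ell_j$. The *core* of $I$ omits its first and last $\eta\ell_j$ slots. Its *box* is

$$B_I=\{(v,s):s\text{ is in the core of }I,\ v-\gamma(s)\in[0,b_j)^d\},$$

which contains $(1-2\eta)\ell_jb_j^d$ slots. Call $I$ *active* if $|\gamma'|\le\eta/2$ on $I$ and $I$ meets no window of an earlier level. Windows are defined next.

If $I$ is active and $B_I$ contains exactly one error of class $j$, say at $(v,s)$, we *select* this error. We add to $\gamma$ the function that vanishes at the ends of $I$, equals $v-\gamma(s)$ on the core, and is linear on the two remaining pieces. The *window* of the error is $(s-1,s-1+y]$, where $y\in[1,x_j]$ is the largest number of slots, capped at $x_j$, for which it stalls $v$. This window lies in $I$.

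By construction, windows are disjoint and the path keeps passing through every selected error. At each level, $\gamma$ is affine on each $I$ before being modified. By (8), $|\gamma'|\le\eta$ throughout. The path and the boxes stay within $\sum b_j\le16\delta n$ of $o$. Since $n\ge b_j/(8\delta)$, they lie in the mesh.

At any stage, let $\hat\gamma$ be $\gamma$ rounded to the nearest lattice point, and put $\varphi(t)=\Lambda(\hat\gamma(t),t)$. By (1), $\varphi$ is nondecreasing, from $0$ to $\Lambda_N:=\Lambda(o,N)$.

On a window of length $y$, the progress $\pi_v$ is constant. Also $|\hat\gamma-v|\le2\eta y$ there, since rounding at most doubles the distance to a lattice point. By (1),

$$\varphi(t_2)-\varphi(t_1)\ge t_2-t_1-4\eta y\quad\text{whenever }(t_1,t_2]\text{ lies in this window}. \tag{10}$$

If $Y$ is the total length of all windows at the end of the construction, it follows that

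$$\Lambda_N\ge(1-4\eta)Y. \tag{11}$$

*Unexposed slots in a box.* Fix a level $j$, and write $b,\ell,x$ for $b_j,\ell_j,x_j$. Let $\gamma$ be the path just before this level. For an interval $I$, let $\Delta_I$ be the increase of $\varphi$ over $I$. Let $U_I$ count the slots of $B_I$ that are not $x$-exposed to class $j$.

A processor $v$ that meets $B_I$ does so in an interval of slots $(s_1,s_2]$, with $s_1\ge2x$. It lies within distance $2b\le3b-2x$ of both $\hat\gamma(s_1-3b)$ and $\hat\gamma(s_2+3b)$. By (7) and (1), its contribution to $U_I$ is at most

$$\kappa\big(\varphi(s_2+3b)-\varphi(s_1-3b)\big).$$

These increments of $\varphi$ all occur within $I$. The increment in slot $s$ is charged to $v$ only if $v-\gamma(s)\in[-3\eta b,b+3\eta b]^d$. Since $\eta b\ge1$, at most $(1+7\eta)^db^d$ processors qualify. Therefore

$$U_I\le\kappa(1+7\eta)^db^d\Delta_I. \tag{12}$$

*Inactive intervals.* The derivatives of the functions added at different levels are orthogonal in $L^2[0,N]$. Indeed, each has mean zero on intervals where the earlier ones are constant. By (8) and Chebyshev's inequality, the intervals with $|\gamma'|>\eta/2$ have total length at most $\eta N$.

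Each earlier window meets at most two intervals that it does not contain. Such intervals have total length at most $2N(\eta+\eta^2+\cdots)\le3\eta N$.

Let $Z$ be the total length of the intervals contained in earlier windows. By (10) and (11), their $\Delta_I$ sum to at least $Z-4\eta Y\ge Z-5\eta\Lambda_N$. Hence

$$\sum_{I\text{ active}}|I|\ge(1-4\eta)N-Z,\qquad\sum_{I\text{ active}}\Delta_I\le(1+5\eta)\Lambda_N-Z. \tag{13}$$

*Counting stalls.* The box $B_I$ and the activity of $I$ are determined by:

- the seed;
- the errors of the classes used at earlier levels;
- all errors up to and including the first slot of $I$.

This follows by induction on the levels. Only selections in earlier intervals containing $I$ affect the path or the windows on $I$. A window starting in $I$ meets $I$, and one starting after $I$ does not. A window starting before $I$ meets it exactly when it contains the first slot of $I$, which the execution up to that slot decides.

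Consequently, adding a class-$j$ error in the core of $I$ changes neither the box nor the activity. Also, given the data above, $B_I$ contains no class-$j$ error with probability at least $1-\eta$.

Let $F_j$ count the windows of level $j$ that have full length $x$. If an active box contains no class-$j$ error, adding one at an exposed slot creates such a window. The Mecke formula, followed by (12) and (13), gives

$$\begin{aligned}
\mathbb EF_j&\ge\lambda_j\,\mathbb E\sum_{I\text{ active}}\big((1-\eta)|B_I|-U_I\big)\\
&\ge\lambda_jb^d\big((1-7\eta)N-\kappa(1+7\eta)^{d+1}\,\mathbb E\Lambda_N\big).
\end{aligned}$$

We dropped $Z$, whose net coefficient is nonnegative because $\kappa\ge1$.

Suppose that $\kappa w<1-\varepsilon$. For large $N$, the choice of $\eta$ yields $\mathbb EF_j\ge\varepsilon\eta N/(4\ell_j)$ at every level. Since $Y\ge\sum x_jF_j$, inequalities (9) and (11) give $w\ge cA$. ∎

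### 4.3 Rare errors

Errors with $\rho_j>8n$ are so far apart in time that their delays simply add up.

**Proposition 6.** *Take classes $j$ with $\rho_j>8n$, and nondecreasing integers $x_j\ge1$ for which (7) holds with a common $\kappa$. If $A'=\sum\lambda_jPx_j\le1/16$, then $w\ge\min\{1/(3\kappa),\,A'/2\}$.*

*Proof.* It suffices to treat finitely many classes, and we may assume $\kappa w\le1/3$. Retain an error of class $j$ if it stalls its processor for $x_j$ slots, and no other error of a chosen class $i\ge j$ has a date at distance less than $x_i+n$ from its own.

For an error added at a given slot, the second condition fails with probability at most

$$\sum_i2\lambda_iP(x_i+n)=2A'+2\sum_i(n/\rho_i)^{d+1}\le\tfrac18+\tfrac1{24}=\tfrac16 .$$

By (7), the expected fraction of unexposed slots up to slot $N$ is at most $1/3+o(1)$. By the Mecke formula, the expected number of retained class-$j$ errors up to slot $N$ is at least $(1/2-o(1))\lambda_jPN$.

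The stalls of retained errors are separated by at least $n$ slots. By (1), their lengths sum to at most $\Lambda(v,N+n+\max x_j)$, for any $v$. Taking expectations gives $w\ge A'/2$. ∎

### 4.4 Proofs of the theorems

*Proof of Theorem 1.* The upper bound is (6) with $T=\lceil\sqrt{C\mu}\,\rceil$.

For the lower bound, a slot is productive with probability at most $e^{-\lambda}$, so $w\ge1-e^{-\lambda}$. We may therefore assume that $\rho$ exceeds any given constant. Let $(X,\Gamma)$ be either $(L,V)$ or $(\infty,C)$. We show that

$$w\ge c\min\Big\{1,\ \inf_S\big(\Gamma/S+\Psi(\min(X,S))\big)\Big\}. \tag{14}$$

This suffices, because the infimum for the second pair is at least $2\sqrt{C/\mu}$.

For $j\ge1$, put $x_j=\min(q_j,S)$, where the $q_j$ are the quantiles of $X$. Let $A$ be the norm of Proposition 5 over the classes with $\rho_j\le8n$, and let $A'$ be the sum of Proposition 6 over the others. Put $\psi(S)=A+A'$. This function is nondecreasing, with $0<\psi(1)\le K/\rho$ and $\psi(S+1)\le2\psi(S)$.

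We first check that, for $1\le S\le\infty$,

$$\Psi(\min(X,S))\le K\psi(S). \tag{15}$$

Let $J$ be the least $j\ge1$ with $\rho_j>8n$. If $J=1$, take $h=0$ in the definition of $\Psi$. The result is at most $P\sum_{j\ge0}\lambda_jx_{j+1}\le KA'$.

If $J>1$, take $h=x_J$. The second term of $\Psi$ is at most $P\sum_{j\ge J}\lambda_jx_{j+1}\le KA'$. By (2), the first is at most $K(A+x_J/\rho_J)$. Since $\rho_J\le16n$, we have $x_J/\rho_J\le16^d\lambda_JPx_J\le KA'$. This proves (15).

For finite $S$, Proposition 4 gives (7) for all these classes, with $\kappa=3+3S/\Gamma$. Call $S$ *small* if $\psi(S)\le\min(c_0,\Gamma/S)$, where $c_0$ is a sufficiently small constant. For small $S$, we have $1/\kappa\ge\psi(S)/6$. Proposition 5 (with $\varepsilon=1/2$) and Proposition 6 then both apply, and they give $w\ge c\psi(S)$.

The value $S=1$ is small. If every finite $S$ is small, then $w\ge c\psi(\infty)$, and (15) gives (14). Otherwise, take the first $S$ that is not small. Then $w\ge c\psi(S-1)\ge c\psi(S)/2$, and either $\psi(S)>c_0$ or $\psi(S)>\Gamma/S$. Together with (15), each alternative gives (14). ∎

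*Proof of Theorem 2.* The upper bounds follow from (6) with $S=\infty$ and from Proposition 3.

Suppose that $\|L\|=\infty$, and fix $\varepsilon\in(0,1)$. Choose $\beta\in(0,1]$ with $\beta^{d+1}(1+1/c_\varepsilon)\le c_\varepsilon$. For the classes $j\ge1$ with $\beta\rho_j\ge1$, put $x_j=\min(q_j,\lfloor\beta\rho_j\rfloor)$. Then

$$\min(q_j/\rho_j,\beta/2)\le a_j\le\beta,$$

so $\sum a_j^p=\infty$ by (2). We can thus choose finitely many classes with $1/c_\varepsilon\le A\le1+1/c_\varepsilon$.

For all large $n$, these classes satisfy the hypotheses of Proposition 5, with $\kappa=2$ by Proposition 4. Every strategy then has $w\ge(1-\varepsilon)/2$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 5 Evaluation

We now instantiate the formulas. The constants have not been optimized, so these examples describe orders of magnitude.

### 5.1 Small platforms and light tails

By (2), $\mathbb EX\le K\|X\|$. Therefore

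$$c\,\mathbb EX/\mu\le\Psi(X)\le\min(\|X\|/\rho,\ \mathbb EX/\mu_e)\le K\|X\|/\mu .$$

If $n\le\rho$, this gives $\Psi(X)\asymp\mathbb EX/\mu_e$. Without verification, the optimal waste is then of order $\min\{1,\sqrt{C/\mu_e}+\mu_d/\mu_e\}$ for every latency distribution. In this range, no strategy improves on the coordinated formula of [1] by more than a constant factor.

For a geometric latency of mean $\mu_d$, both the mean and the norm of $\min(L,S)$ are of order $\min(\mu_d,S)$. Thus, for every $n$,

$$\mathrm{Waste}^*\asymp\min\Big\{1,\ \sqrt{C/\mu}+\min\big(\mu_d/\mu,\ \sqrt{V/\mu}\big)\Big\}.$$

With no alarms ($L=\infty$), the order is $\min\{1,\sqrt{(C+V)/\mu}\}$, and the yes/no protocol with $S=T$ attains it.

In both cases, the order of the waste stops growing at $P=\rho^d$. Beyond that size, it is $\lambda^{1/(2d+2)}$ for fixed finite costs and a fixed latency distribution. With one-second iterations and the 100-year component MTBF used in [1], the crossover is as follows.

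| $d$ | $\rho$ (seconds) | $P=\rho^d$ |
|---|---|---|
| 1 | $5.6\times10^4$ | $5.6\times10^4$ |
| 2 | $1.5\times10^3$ | $2.2\times10^6$ |
| 3 | $2.4\times10^2$ | $1.3\times10^7$ |

### 5.2 Heavy tails

Suppose that $\mathbb P(L>x)$ is of order $x^{-\alpha}$. Then $\|L\|<\infty$ exactly when $\alpha>d+1$. For a three-dimensional stencil without verification, a latency with $\alpha=4$ has finite mean and variance, yet it forces a limiting waste of at least $1/2$ on large meshes. For tails of order $x^{-(d+1)}(\log x)^{-\tau}$, the norm is finite exactly when $\tau>(d+2)/2$.

Verification removes this barrier. Let $0<\alpha<d+1$ and $\beta=1-\alpha/(d+1)$, and allow constants to depend on the distribution. Then $\|\min(L,S)\|$ is of order $S^\beta$. For large $n$, the infimum in Theorem 1 is of order $(V^\beta/\rho)^{1/(1+\beta)}$, compared with $\sqrt{V/\rho}$ when alarms are ignored. The two mechanisms of [1] thus complement each other: alarms handle most errors cheaply, and infrequent verifications cut off the tail.

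## 6 Related work

### 6.1 Checkpointing and error detection

The closest model is that of Aupy et al. [1], building on [2]. Later work treats more general periodic patterns [5], partial verifications [6], and replication combined with checkpointing [7]. These studies optimize within specified families of protocols.

For stencils, Gamell et al. [8] model and simulate *failure masking*, in which the delays of locally recovered fail-stop failures overlap instead of adding up. Fang, Cavelan, Robert and Chien [9] confine recovery from latent errors to the affected part of a stencil. Section 3 uses both ideas, and its rollback rule is a form of optimistic recovery [10]. Charging delay to a space-time chain of errors appears in the work of Rajagopalan and Schulman [11]. To our knowledge, neither matching lower bounds over all strategies nor the dichotomy of Theorem 2 were known.

### 6.2 Last-passage percolation

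Martin [12] gave a sufficient tail condition for the heaviest lattice path to grow linearly. Ganguly, Ginsburg and Nam [13] used a multiscale construction to show that a finite second moment is not sufficient in the plane. Baslingker, Spivak and Virág [14, 15] recently determined the exact condition. The percolation criterion behind our integral test should be credited to them. The flatness estimate (4) is a simple instance of the square-sum estimates of Jones [16].

Refining a path scale by scale, as in Proposition 5, follows the idea of [13]. What is added here is the treatment of a controller that can cancel the cost of errors. This consists of the exposure bound (7), its transfer to slanted boxes with almost no loss, and a selection rule that depends on the execution but still permits the Mecke formula.

## 7 Conclusion

We have determined, up to a factor depending on the dimension, the waste that silent errors force on a stencil computation in the model of Section 2.1. Coordinated checkpointing has the optimal order up to a mesh side of $\lambda^{-1/(d+1)}$, and a simple local rollback protocol has the optimal order at every size. Without verification, the tail of the detection latency decides whether large meshes with rare errors can approach zero waste or must give up half of their time.

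Several questions remain. The lower bounds assume that subdomains do not migrate, and spare processors might change the answer. The general protocol assumes that errors are located and reported instantly. Without verification, it also keeps an unbounded number of checkpoints. Finally, the leading constants in Theorem 1 are open, even for $d=1$.

## References

[1] G. Aupy, A. Benoit, T. Hérault, Y. Robert, F. Vivien, D. Zaidouni. On the combination of silent error detection and checkpointing. arXiv:1310.8486, 2013.

[2] G. Lu, Z. Zheng, A. A. Chien. When is multi-version checkpointing needed? *FTXS*, 2013.

[3] J. W. Young. A first order approximation to the optimum checkpoint interval. *Comm. ACM*, 1974.

[4] J. T. Daly. A higher order estimate of the optimum checkpoint interval for restart dumps. *Future Gener. Comput. Syst.*, 2006.

[5] A. Benoit, S. K. Raina, Y. Robert. Efficient checkpoint/verification patterns. *Int. J. High Perform. Comput. Appl.*, 2017.

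[6] L. Bautista-Gomez, A. Benoit, A. Cavelan, S. K. Raina, Y. Robert, H. Sun. Which verification for soft error detection? *HiPC*, 2015.

[7] A. Benoit, A. Cavelan, F. Cappello, P. Raghavan, Y. Robert, H. Sun. Coping with silent and fail-stop errors at scale by combining replication and checkpointing. *J. Parallel Distrib. Comput.*, 2018.

[8] M. Gamell, K. Teranishi, J. Mayo, H. Kolla, M. A. Heroux, J. Chen, M. Parashar. Modeling and simulating multiple failure masking enabled by local recovery for stencil-based applications at extreme scales. *IEEE Trans. Parallel Distrib. Syst.*, 2017.

[9] A. Fang, A. Cavelan, Y. Robert, A. A. Chien. Resilience for stencil computations with latent errors. *ICPP*, 2017.

[10] R. Strom, S. Yemini. Optimistic recovery in distributed systems. *ACM Trans. Comput. Syst.*, 1985.

[11] S. Rajagopalan, L. Schulman. A coding theorem for distributed computation. *STOC*, 1994.

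[12] J. B. Martin. Linear growth for greedy lattice animals. *Stochastic Process. Appl.*, 2002.

[13] S. Ganguly, V. Ginsburg, K. Nam. Last passage percolation in hierarchical environments. arXiv:2411.08018, 2024.

[14] J. Baslingker, D. Spivak, B. Virág. The shape function of last passage percolation up to constants. arXiv:2611.24319, 2026.

[15] J. Baslingker, D. Spivak, B. Virág. Sharp integral condition for linear growth of greedy lattice animals. arXiv:2611.24341, 2026.

[16] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 1990.

[17] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
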